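\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,graphicx,enumitem}
\usepackage[round]{natbib}
\setlist{leftmargin=*}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\e}{\varepsilon}
\newcommand{\fav}{f_{\mathrm{av}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Stabilization of Slow-Fast Nonlinear Dynamics:\\ The Worst-Case Switching Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast an open-loop signal must switch, in the worst case, to stabilize a nonlinear system with an exponentially stable average. The system has finitely many modes with a common equilibrium and may depend on a slow input of bounded average variation. We assume that a Lyapunov function certifies the decay rate $\lambda$ for the average system and that no mode changes this rate by more than $\sigma$. Let $\e$ be the dwell time, $H_\delta$ an estimation entropy of the system at accuracy $\delta<\lambda$, and $C$ the capacity function of the binary symmetric channel. If $\e H_\delta<C((\lambda-\delta)/\sigma)$, then almost every random switching sequence makes all solutions converge exponentially. The right-hand side cannot be replaced by any number above $C(\lambda/\sigma)$, even when the signal is designed for the system. For systems in $\RR^n$ without slow input that satisfy global Lipschitz bounds $L$ in logarithmic polar coordinates, a switching rate of order $nL^3/\lambda^2$ suffices for any number of modes. This order is necessary in the worst case once $L/\lambda$ and $n/\ln(L/\lambda)$ exceed an absolute constant. Finally, we give a scalar system with $N$ modes that random switching stabilizes globally at a rate independent of $N$, while every periodic or almost periodic signal needs a dwell time of order at most $1/N$.
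\end{abstract}

\section{Introduction}\label{sec:intro}
This paper is about the system
\begin{equation}\label{eq:sys}
\dot x(t)=f(x(t),u_s(t),u_f(t/\e))
\end{equation}
with state $x\in\RR^n$, a slow input $u_s$, and a fast input $u_f$ that selects one of $N$ modes. Suppose that averaging over the modes produces an exponentially stable system. Averaging theory then gives stability of~\eqref{eq:sys} for small $\e$ \citep[Chapter 10]{khalil}. For slow inputs that may jump but obey the total variation bound of \citet{gao}, semi-global results of this kind are due to \citet{LibShim} when $u_f$ is periodic and to \citet{TLS} when $u_f$ has a uniform general average. These theorems establish that some switching rate is sufficient. We ask what that rate has to be, and whether a non-periodic fast input can lower it.

Table~\ref{tab} places this question in the literature. Three issues govern the answer.
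\begin{itemize}
\item \emph{The number of modes.} Explicit sufficient rates are known for linear systems under cyclic or almost periodic variation \citep{porfiri,fridman,mallik}. The usual argument needs the input to be nearly equidistributed before the state has moved much. With $N$ equally weighted modes, this calls for a rate proportional to $N$, and a network with $l$ on-off links has $N=2^l$.
\item \emph{Whether one signal must serve all initial states.} Results on random switching, such as \citet{hasler} and \citet{benaim}, typically fix the initial state and then draw the signal. For a nonlinear system this is weaker than stability, because a given signal may have exceptional initial states that anticipate it. \citet{DS} describe this effect for stochastic differential equations and exclude it when the inward drift exceeds a dimension-dependent constant. Theirs is the closest precedent for our sufficiency results.
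\item \emph{Whether the rate is necessary.} A lower bound has to defeat every signal, including those tailored to the system, with any duty ratios and any timing. We are not aware of an earlier matching bound of this type for nonlinear systems with a stable average.
\end{itemize}

\begin{table}[t]
\centering
\caption{Conditions under which fast variation preserves stability.}\label{tab}
\medskip
\resizebox{\textwidth}{!}{
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Work}&\textbf{Dynamics}&\textbf{Fast input}&\textbf{Condition}\\\hline\hline
\citet{porfiri,mallik}&linear&cyclic&explicit, sufficient\\\hline
\citet{DS}&stochastic flow&Brownian&explicit, sufficient for an attractor\\\hline
\citet{hasler}&nonlinear&random&explicit, for each initial state\\\hline
\citet{fridman}&linear&almost periodic&explicit, sufficient\\\hline
\citet{LibShim}&nonlinear, slow-fast&periodic&$\e$ small enough\\\hline
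\citet{TLS}&nonlinear, slow-fast&uniform average&$\e$ small enough\\\hline
This paper&\begin{tabular}{c}nonlinear, slow-fast,\\global bounds\end{tabular}&\begin{tabular}{c}random (sufficiency),\\arbitrary (necessity)\end{tabular}&\begin{tabular}{c}explicit, sufficient,\\sharp in the worst case\end{tabular}\\\hline
\end{tabular}}
\end{table}

We show that the relevant quantity is the rate at which the system produces information. Assume that a Lyapunov function gives the decay rate $\lambda$ on average and that each mode perturbs this rate by at most $\sigma$. Theorem~\ref{th:entropy} then locates the worst-case threshold, in the limit of fine estimation accuracy, at
\[
\text{switching rate}=\frac{\text{entropy}}{C(\lambda/\sigma)},
\]
and shows that independent random choices of the mode attain it. Theorem~\ref{th:lip} makes the rate explicit under global Lipschitz bounds $L$. Without slow input it is of order $nL^3/\lambda^2$, whatever $N$ is, and this order is optimal when $L/\lambda$ and $n/\ln(L/\lambda)$ are large enough. Theorem~\ref{th:ap} shows on a scalar example that, for global stabilization, all periodic and quasi-periodic inputs can be worse than random ones by a factor of order $N$.

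The proofs borrow several known ideas. Our entropy is a variant of the estimation entropy of \citet{LibMitra}. Sufficiency combines a covering argument with a large deviation bound, as in \citet{DS}. The lower bounds use the random covering of rate-distortion theory \citep[Chapter 10]{cover}, the embedding of a symbolic shift in a smooth flow \citep{moore}, and the storage of exponentially many tests in a Lipschitz function, which \citet{feldman} used in statistical learning.

\medskip
\noindent\emph{Notations:} We write $|\cdot|$, $\langle\cdot,\cdot\rangle$, and $\|\cdot\|$ for the Euclidean norm, inner product, and induced norm, $|\cdot|_\infty$ for the maximum norm, and $[N]:=\{1,\dots,N\}$. An $r$-net of a set is a subset that comes within distance $r$ of each of its points. Comparing volumes shows that any subset of a ball of radius $R$ in a $d$-dimensional normed space has an $r$-net with at most $(1+2R/r)^d$ points. For $0\le\beta<1$, let
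\[
C(\beta):=\frac{1+\beta}{2}\ln(1+\beta)+\frac{1-\beta}{2}\ln(1-\beta)=\sum_{k\ge1}\frac{\beta^{2k}}{2k(2k-1)}.
\]
This is the capacity, in nats, of the binary symmetric channel with error probability $(1-\beta)/2$. The series gives $\beta^2/2\le C(\beta)\le\beta^2\ln2$.

\section{Main Results}
Write $f_i(x,u):=f(x,u,i)$ for $i\in[N]$. Fix a probability vector $p$ on $[N]$ and put $\fav:=\sum_ip_if_i$. The first three assumptions follow the setting of \citet{TLS}, with the same bound on the slow variation.

\begin{assumption}[Modes]\label{as:f}
Each $f_i$ is $C^1$ and satisfies $f_i(0,\cdot)=0$.
\end{assumption}

\begin{assumption}[Average system]\label{as:V}
The slow input ranges over a compact convex set $\Gamma\subset\RR^{n_s}$. For some $C^1$ function $V$ and positive constants $c_1,\dots,c_4$, the inequalities
\[
c_1|x|^2\le V(x,u)\le c_2|x|^2,\qquad
\frac{\partial V}{\partial x}\fav\le-c_3|x|^2,\qquad
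\Big|\frac{\partial V}{\partial u}\Big|\le c_4|x|^2
\]
hold on $\RR^n\times\Gamma$.
\end{assumption}

\begin{assumption}[Slow input]\label{as:slow}
Constants $\mu,\alpha\ge0$ are given with
\[
\lambda:=\frac12\Big(\frac{c_3}{c_2}-\frac{c_4}{c_1}\mu\Big)>0.
\]
The set $\U$ of slow inputs consists of the right-continuous, piecewise absolutely continuous functions $u_s:[0,\infty)\to\Gamma$ whose total variation on each $[t_1,t_2]$, jumps included, is at most $\mu(t_2-t_1)+\alpha$.
\end{assumption}

We say that there is \emph{no slow input} if $\Gamma$ is a point and $\mu=\alpha=0$. The effect of mode $i$ on the decay rate is measured by
\[
g_i(x,u):=\frac{1}{2V(x,u)}\frac{\partial V}{\partial x}(x,u)\big(f_i(x,u)-\fav(x,u)\big),\qquad x\ne0.
\]

\begin{assumption}[Bounded deviation]\label{as:g}
There is $\sigma>\lambda$ such that $|g_i(x,u)|\le\sigma$ for all $i\in[N]$, $x\ne0$, and $u\in\Gamma$.
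\end{assumption}

Thus $g:=(g_1,\dots,g_N)$ takes values in $\mathcal G:=\{y\in[-\sigma,\sigma]^N:\langle p,y\rangle=0\}$.

A sequence $v_0,v_1,\ldots$ in $[N]$ defines the fast input $u_f(s)=v_j$ for $s\in[j,j+1)$. The \emph{random input} is obtained by drawing the $v_j$ independently with law $p$. In the lower bounds, $u_f(t/\e)$ is replaced by an arbitrary \emph{switching signal}, that is, a right-continuous function $i:[0,\infty)\to[N]$ with finitely many switches on bounded intervals. It has \emph{dwell time} $\e$ if its switches are at least $\e$ apart. Its \emph{average frequency} is the upper limit, as $t\to\infty$, of the number of switches in $[0,t]$ divided by $t$.

We next measure how much information is needed to follow $g$ along a solution when the past of the fast input is known.

\begin{definition}[Entropy]\label{def:H}
Fix $\e>0$. A \emph{predictor} of length $k$ assigns to each word $v\in[N]^k$ a measurable function $\hat g:[0,k\e)\to\mathcal G$ whose restriction to $[j\e,(j+1)\e)$ depends only on $v_0,\dots,v_{j-1}$. Let $M(k,\delta,R)$ be the least size of a set of predictors with the following property: for every word, every $u_s\in\U$, and every solution of~\eqref{eq:sys} with $0<|x(0)|\le R$, one of the predictors satisfies
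\begin{equation}\label{eq:pred}
\int_0^{k\e}\big|g(x(t),u_s(t))-\hat g(t)\big|_\infty\,dt\le\delta k\e.
\end{equation}
The \emph{entropy at accuracy} $\delta$ is
\[
H_\delta:=\sup_{R>0}\ \limsup_{k\to\infty}\frac{\ln M(k,\delta,R)}{k\e}\in[0,\infty].
\]
\end{definition}

\begin{theorem}[Entropy threshold]\label{th:entropy}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Let Assumptions~\ref{as:f}--\ref{as:g} hold, and suppose that for some $\delta\in(0,\lambda)$,
\begin{equation}\label{eq:cond}
\e H_\delta<C\Big(\frac{\lambda-\delta}{\sigma}\Big).
\end{equation}
Then there is $\gamma>0$ such that almost every realization of the random input has the following property. For each $R>0$ there is $\rho$ such that
\begin{equation}\label{eq:stab}
|x(t)|\le\rho e^{-\gamma t}|x(0)|\qquad\text{for all }t\ge0,\ |x(0)|\le R,\ u_s\in\U.
\end{equation}
\item Let $0<\lambda<\sigma$ and $\e,\delta,H>0$ satisfy $\e H>C(\lambda/\sigma)$. Then, for some $n$ and $N$, there is a smooth, globally Lipschitz system with no slow input and $H_\delta\le H$ that satisfies Assumptions~\ref{as:f}--\ref{as:g} with $V=|x|^2$ and these $\lambda,\sigma$, and that has an unbounded solution under every switching signal with dwell time $\e$.
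\end{enumerate}
\end{theorem}

The thresholds in (a) and (b) meet as $\delta\to0$. In (a), one value of $\e$ and one realization serve all initial states and all slow inputs, even those chosen with knowledge of the entire realization.

To bound the entropy, we use the coordinates
\[
z:=\big(x/|x|,\ \ln(1+|x|)\big)\in Z:=S^{n-1}\times(0,\infty)\subset\RR^{n+1}.
\]
In them, mode $i$ reads $\dot z=G_i(z,u)$, and $g$ is a function of $(z,u)$.

\begin{assumption}[Lipschitz bounds]\label{as:lip}
There is $L\ge\sigma$ such that, for each $i$, we have $|G_i|\le L$, and both $G_i$ and $g_i$ are $L$-Lipschitz on $Z\times\Gamma$ for the distance $|z-z'|+|u-u'|$.
\end{assumption}

\begin{remark}\label{rem:lip}
Assumption~\ref{as:lip} holds if $V=x^\top\Pi(u)x$ with $\Pi$ symmetric, each $f_i$ is $C^2$, and $\|\partial f_i/\partial x\|$ and $\|\partial f_i/\partial u\|/|x|$ are bounded. To see this, write $z=(\theta,s)$ and $F_i=f_i/|x|$. Then $F_i$ is bounded and Lipschitz in $\theta$ and $u$. Its derivative in $s$ is $(1+|x|)\big(\frac{\partial f_i}{\partial x}x-f_i\big)/|x|^2$, which is bounded as well. It remains to note that
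\[
G_i=\big(F_i-\langle\theta,F_i\rangle\theta,\ (1-e^{-s})\langle\theta,F_i\rangle\big),\qquad
g_i=\frac{\theta^\top\Pi\,(F_i-\sum_jp_jF_j)}{\theta^\top\Pi\,\theta}.
\]
The resulting $L$ depends only on $c_1,\dots,c_4$, the two bounds above, and a bound on the second derivatives for $|x|\le1$. It does not depend on $n$ or $N$.
\end{remark}

\begin{theorem}[Rate for Lipschitz systems]\label{th:lip}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Let Assumptions~\ref{as:f}--\ref{as:lip} hold, and let $\Gamma$ have a $\frac{\lambda}{26L}$-net with $Q$ points. The conclusion of Theorem~\ref{th:entropy}(a) holds whenever
\begin{equation}\label{eq:rate}
\frac1\e>\frac{8L^3}{\lambda^2}\Big[3(n+1)+\Big(1+\frac{26\mu}{\lambda}\Big)\ln(2Q)\Big].
\end{equation}
In particular, $1/\e\ge56\,nL^3/\lambda^2$ is enough when there is no slow input.
\item There is an absolute constant $K$ with the following property. If $\lambda>0$, $L\ge K\lambda$, and $n\ge K\ln(L/\lambda)$, then some smooth system in $\RR^n$ with no slow input satisfies Assumptions~\ref{as:f}--\ref{as:lip} with $V=|x|^2$ and these $\lambda,L$, and has an unbounded solution under every switching signal of average frequency at most $nL^3/(K\lambda^2)$.
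\end{enumerate}
\end{theorem}

\begin{remark}
The random input contains arbitrarily long constant stretches, so it generally violates the uniform averaging hypothesis of \citet{TLS}. Accordingly, $\rho$ in~\eqref{eq:stab} depends on the realization, and the estimate is not uniform in the initial time. Deterministic inputs are discussed in Remark~\ref{rem:det}. Note also that Assumptions~\ref{as:g} and~\ref{as:lip} are global, whereas \citet{TLS} allow superlinear growth and let $\e$ depend on $R$.
\end{remark}

\section{Proof of Theorems~\ref{th:entropy}(a) and~\ref{th:lip}(a)}
We first show that the random input is unlikely to correlate with any of the predictors. We then count predictors under Assumption~\ref{as:lip}.

\subsection{Stability under the Random Input}\label{sec:random}
Let $x(\cdot)$ be a nonzero solution and $i(t)$ the active mode. By Assumption~\ref{as:V}, the gradient of $\frac12\ln V$ in $u$ has norm at most $c_4/(2c_1)$. Hence, between jumps of $u_s$,
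\[
\frac{d}{dt}\,\frac12\ln V\le-\frac{c_3}{2c_2}+g_{i(t)}(x,u_s)+\frac{c_4}{2c_1}|\dot u_s|.
\]
Since $\Gamma$ is convex, a jump of $u_s$ raises $\frac12\ln V$ by at most $c_4/(2c_1)$ times its size. Assumption~\ref{as:slow} now gives
\begin{equation}\label{eq:basic}
|x(t)|\le\rho_0\exp\Big(-\lambda t+\int_0^tg_{i(s)}(x(s),u_s(s))\,ds\Big)|x(0)|,\qquad
\rho_0:=\sqrt{c_2/c_1}\;e^{c_4\alpha/(2c_1)}.
\end{equation}
In particular, solutions exist for all $t\ge0$.

By~\eqref{eq:cond} we can choose $0<\beta<(\lambda-\delta)/\sigma$ with $C(\beta)>\e H_\delta$. Put $\gamma:=\lambda-\delta-\sigma\beta>0$. Fix a predictor of length $k$, apply it to the random word $v$, and set
\[
Y_j:=\frac1{\sigma\e}\int_{j\e}^{(j+1)\e}\hat g_{v_j}(t)\,dt\in[-1,1],
\]
where $\hat g_i$ is the $i$th component of $\hat g$. On the interval of integration, $\hat g$ is determined by $v_0,\dots,v_{j-1}$ and lies in $\mathcal G$. So $Y_j$ has zero conditional mean given these letters. By convexity of the exponential, the conditional mean of $e^{aY_j}$ is at most $\cosh a$. As in \citet{hoeffding}, it follows that
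\begin{equation}\label{eq:chernoff}
\PP\Big(\sum_{j<k}Y_j\ge k\beta\Big)\le\inf_{a>0}\big(e^{-a\beta}\cosh a\big)^k=e^{-kC(\beta)}.
\end{equation}

Fix $R$. For $v\in[N]^k$, let $\Psi_k(v)$ be the supremum of the integral in~\eqref{eq:basic} at $t=k\e$, taken over $0<|x(0)|\le R$ and $u_s\in\U$. If the event in~\eqref{eq:chernoff} fails for each of the $M(k,\delta,R)$ predictors, then~\eqref{eq:pred} gives $\Psi_k\le(\delta+\sigma\beta)k\e$. Therefore
\begin{equation}\label{eq:Psi}
\PP\big(\Psi_k>(\lambda-\gamma)k\e\big)\le M(k,\delta,R)\,e^{-kC(\beta)},
\end{equation}
and the right-hand side decays exponentially for large $k$. By the Borel--Cantelli lemma, there is almost surely a $k_0$ such that $\Psi_k\le(\lambda-\gamma)k\e$ for all $k\ge k_0$. Because $|g_i|\le\sigma$, the integral in~\eqref{eq:basic} is then at most $(\lambda-\gamma)t+\sigma\e(k_0+1)$ for every $t\ge0$. This is~\eqref{eq:stab} with $\rho=\rho_0e^{\sigma\e(k_0+1)}$. Intersecting these events over $R=1,2,\ldots$ proves Theorem~\ref{th:entropy}(a).

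\subsection{Counting Predictors}
Set $\delta:=\lambda/2$ and $r:=\lambda/(26L)$. Condition~\eqref{eq:rate} implies $\e<\lambda^2/(48L^3)$, and since $\lambda<L$ we get $L\e\le r$. Cover $[0,k\e)$ by $k':=\lceil Lk\e\rceil$ consecutive blocks of length $1/L$. We attach a finite label to each solution and build a predictor from the label.

\emph{Slow input.} Suppose that $u_s$ has total variation $\nu$ on a block. Divide this block into $\lfloor\nu/r\rfloor+1$ equal pieces. On each piece, let $\hat u$ be a point of the $r$-net of $\Gamma$ nearest to the value of $u_s$ at the left endpoint. Then
\begin{equation}\label{eq:uhat}
\int_{\text{block}}|u_s-\hat u|\,dt\le\frac rL+\frac{\nu}{L(\lfloor\nu/r\rfloor+1)}\le\frac{2r}{L}.
\end{equation}
There are at most $J:=k'+(\mu k'/L+\alpha)/r$ pieces in all. The function $\hat u$ is determined by listing, for each piece, its net point and whether it begins a block. So $\hat u$ has at most $2(2Q)^J$ possible values.

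\emph{State.} Fix a finite $r$-net, of size $M_0$, of the bounded set of initial values of $z$ with $0<|x(0)|\le R$. For each $\bar z\in Z$, also fix a list of $19^{n+1}$ points, possibly repeated, that form an $r$-net of $\{z\in Z:|z-\bar z|\le9r\}$. Start an estimate $\tilde z$ at a net point within $r$ of $z(0)$, and let it obey $\dot{\tilde z}=G_{i(t)}(\tilde z,\hat u)$ inside each block. If the error is at most $r$ at the start of a block, then~\eqref{eq:uhat} and Gr\"onwall's inequality give
\[
|z-\tilde z|\le(r+2r)e<9r
\]
throughout that block. At its end we can therefore reset $\tilde z$ to an entry of the list belonging to its current value, so that the error is again at most $r$.

\emph{Predictor.} The label consists of $\hat u$, the initial net point, and the list positions used in the resets. Given the label, $\tilde z(j\e)$ is a function of $v_0,\dots,v_{j-1}$. Thus each label defines a predictor by
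\[
\hat g(t):=g(\tilde z(j\e),\hat u(t)),\qquad t\in[j\e,(j+1)\e).
\]
For the label of the given solution, $|z(t)-\tilde z(j\e)|\le L\e+9r\le10r$ on this interval. The left-hand side of~\eqref{eq:pred} is then at most $10Lrk\e+2rk'$, which does not exceed $13Lrk\e=\delta k\e$ once $Lk\e\ge2$. For such $k$ we conclude that $M(k,\delta,R)\le2M_0\,19^{(n+1)k'}(2Q)^J$. Since $\ln19<3$,
\[
H_\delta\le L\Big[3(n+1)+\Big(1+\frac{26\mu}{\lambda}\Big)\ln(2Q)\Big].
\]
Finally, $C((\lambda-\delta)/\sigma)\ge\lambda^2/(8L^2)$, so~\eqref{eq:rate} implies~\eqref{eq:cond}. With no slow input we have $Q=1$ and $8(3n+3+\ln2)<56n$. This proves Theorem~\ref{th:lip}(a).

\begin{remark}[Deterministic inputs]\label{rem:det}
Under the hypotheses of Theorem~\ref{th:entropy}(a), two kinds of deterministic input work at the same $\e$.
\begin{itemize}
\item Given $R$, take a sequence satisfying~\eqref{eq:stab} and a $k$ with $\rho e^{-\gamma k\e}\le1/2$. Repeat the first $k$ letters periodically. As $\U$ is invariant under time shifts, each period at least halves $|x|$ for solutions starting in the ball of radius $R$. The period depends on $R$, and Section~\ref{sec:ap} shows that this cannot be avoided.
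\item Let $v$ be \emph{normal} for $p$, meaning that for each $k$ its consecutive blocks of length $k$ have limiting frequencies $p^{\otimes k}$. For uniform $p$, Champernowne's sequence is an example. Then every bounded solution converges exponentially. Indeed, let $R$ bound the solution. By~\eqref{eq:Psi} and $\Psi_k\le\sigma k\e$, some $k$ has $\EE\Psi_k<(\lambda-\gamma/2)k\e$. The averages of $\Psi_k$ over the blocks of $v$ tend to $\EE\Psi_k$, and~\eqref{eq:basic} gives the claim.
\end{itemize}
\end{remark}

\begin{remark}[Linear systems]
The factor $n$ is due to nonlinearity. Suppose that Assumptions~\ref{as:f}--\ref{as:lip} hold with linear modes and no slow input. It is enough to run Section~\ref{sec:random} with the ball replaced by $n$ basis vectors. Each of these needs the single predictor $\hat g(t)=g(x(j\e))$, whose error is at most $L^2\e$. Hence $1/\e>L^2/\lambda$ suffices in every dimension.
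\end{remark}

\section{Proof of Theorems~\ref{th:entropy}(b) and~\ref{th:lip}(b)}
Rescaling time, we take $\sigma=1$, and we let $p$ be uniform. The proof has three ingredients. First, we find a small family of zero-mean tests, one of which is biased on any window that contains few modes. Second, we build a system that reads a sequence of tests from its initial state and uses them as growth rates. Third, we match that sequence to the given signal. The two theorems then follow from different choices of parameters.

\subsection{A Family of Tests}
\begin{lemma}\label{lem:code}
Let $\beta,\Delta>0$ satisfy $\beta+3\Delta<1$, let $m\ge2/\Delta$ be an integer, and put
\[
N:=2\lceil2m/\Delta^2\rceil,\qquad A:=C(\beta+3\Delta)+\Delta^2.
\]
There is a set $B\subset\{-1,0,1\}^N$ of vectors with zero coordinate sum, with $0\in B$ and $\ln|B|\le mA+5\ln m$, such that every probability vector $a\in\RR^N$ with at most $m$ nonzero entries satisfies $\langle a,b\rangle\ge\beta$ for some $b\in B$.
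\end{lemma}

\begin{proof}
Note that $m\ge7$. Since $2/m\le\Delta$, there is an integer $j$ with $\beta_*:=2j/m-1\in[\beta+2\Delta,\beta+3\Delta]$. Fix $a$ and a set $I$ of $m$ modes that contains its support. Over the sign patterns on $I$ with exactly $j$ plus signs, the inner product with $a$ has mean $\beta_*$ and is at most $1$. It is therefore at least $\beta+\Delta$ for a fraction at least $\Delta$ of these patterns. By \citet[Theorem 11.1.3]{cover}, the number of patterns with $j$ plus signs satisfies
\[
\binom mj\ge\frac{2^me^{-mC(\beta_*)}}{m+1}.
\]
Draw $b$ uniformly from the vectors in $\{-1,1\}^N$ with zero sum. Revealing its coordinates one at a time shows that each pattern on $I$ has probability at least
\[
\Big(\frac{N/2-m}{N}\Big)^m\ge2^{-m}(1-\Delta^2/2)^m\ge2^{-m}e^{-m\Delta^2}.
\]
Consequently,
\[
\PP\big(\langle a,b\rangle\ge\beta+\Delta\big)\ge\frac{\Delta}{m+1}e^{-mA}\ge m^{-2}e^{-mA}.
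\]
In the $\ell^1$ norm, the admissible vectors $a$ have a $\Delta$-net with at most $N^m(3/\Delta)^m$ points. As $N\le2m^3$ and $1/\Delta\le m/2$, this number is at most $(3m^4)^m\le e^{2m^2}$. Take $\lceil3m^4e^{mA}\rceil$ independent copies of $b$. The probability that some net point has inner product below $\beta+\Delta$ with all of them is at most $e^{2m^2-3m^2}<1$. Fix an outcome for which this does not occur, and let $B$ consist of these vectors and $0$. Then $|B|\le m^5e^{mA}$. Passing from a net point to a nearby $a$ changes each inner product by at most $\Delta$.
\end{proof}

\subsection{Construction of the System}
Fix $\lambda\in(0,1)$, $\eta\in(0,1/2)$, $T\ge1$, a set $B$ from Lemma~\ref{lem:code}, and an integer $d$ with $2^d\ge|B|$. Below, $K_\eta$ denotes constants that depend only on $\eta$.

By comparing volumes, the closed unit ball of $\RR^d$ contains $2^d$ points at mutual distances at least $1/2$. Assign distinct points $w_b$ among them to the vectors $b\in B$. Choose smooth radial functions $\chi$ and $\psi$ with values in $[0,1]$ and with profiles independent of the dimension. We require $\chi$ to equal $1$ up to radius $1/8$ and $0$ from radius $1/5$ on, and $\psi$ to equal $1$ up to radius $2$ and $0$ from radius $3$ on. The map
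\[
D(y):=\sum_{b\in B}\chi(y-w_b)\,w_b,\qquad y\in\RR^d,
\]
returns $w_b$ whenever $|y-w_b|\le1/8$.

Next, choose smooth $1$-periodic functions $q_1\ge0$ and $0\le q_2\le1$, supported modulo $1$ in $(0,\eta)$ and in $(\eta,1)$, respectively, such that
\[
\int_0^1q_1=\ln16,\qquad P:=\int_0^1q_2\ge1-2\eta.
\]
We view them as functions of the phase $\vartheta$ of a point $\xi=|\xi|(\cos2\pi\vartheta,\sin2\pi\vartheta)\in\RR^2$. To make them smooth at $\xi=0$, we multiply them by a fixed radial cutoff with values in $[0,1]$ that equals $0$ for $|\xi|\le1/2$ and $1$ for $|\xi|\ge1$.

Let $\omega=(\xi,y,\zeta)\in\RR^2\times\RR^d\times\RR^d$. Here $\xi$ serves as a clock, $y$ stores the future tests, and $\zeta$ holds the current one. With $\xi^\perp:=(-\xi_2,\xi_1)$, define
\begin{align*}
F(\omega)&:=\psi(\omega)\Big(2\pi\xi^\perp,\ \ \frac{\ln9}{P}\,q_2(\xi)\big(y-\tfrac98D(\zeta)\big),\ \ q_1(\xi)\big(D(y)-\zeta\big)\Big),\\
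h(\omega)&:=\psi(\omega)\,q_2(\xi)\sum_{b\in B}\chi(\zeta-w_b)\,b\ \in\RR^N.
\end{align*}
The functions $\chi(\cdot-w_b)$ have disjoint supports. Hence $|h_i|\le1$, and $|F|$, $\|\partial F/\partial\omega\|$, and $|\partial h_i/\partial\omega|$ are at most $K_\eta$. Also, $\sum_ih_i=0$.

Let $n=2d+3$ and write $x=(x_0,x')\in\RR\times\RR^{n-1}$. The case $n=2d+4$ is covered by appending to $\omega$ a coordinate with zero velocity, which we set to $0$ in Lemma~\ref{lem:div}. On the cone $\mathcal C:=\{|x'|<3x_0\}$, put $\omega:=x'/x_0$ and $E(x):=(0,x_0F(\omega))$. Fix a smooth $\phi:\RR\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. The modes are
\begin{equation}\label{eq:bad}
f_i(x):=-\lambda x+\phi\Big(\frac{\ln|x|}{T}\Big)\Big[\frac1T\Big(E(x)-\frac{\langle E(x),x\rangle}{|x|^2}x\Big)+h_i(\omega)\,x\Big]
\end{equation}
for $x\in\mathcal C$, and $f_i(x):=-\lambda x$ otherwise.

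These fields are smooth, because $F$ and $h$ vanish for $|\omega|\ge3$ and $f_i=-\lambda x$ on the unit ball. On $\mathcal C$ we have $|x|\,\|\partial\omega/\partial x\|\le1+|\omega|^2\le10$, and it follows that $\|\partial f_i/\partial x\|\le K_\eta$ everywhere. Radial terms do not affect $\omega$, so in $\mathcal C$ mode $i$ reads
\begin{equation}\label{eq:polar}
\dot\omega=\frac{\phi}{T}F(\omega),\qquad\frac{d}{dt}\ln|x|=-\lambda+\phi\,h_i(\omega),
\end{equation}
where $\phi$ stands for $\phi(\ln|x|/T)$. In particular, $\langle x,\fav(x)\rangle=-\lambda|x|^2$ for all $x$. For $V=|x|^2$ we get $g=\phi h$ in $\mathcal C$ and $g=0$ outside. Thus Assumptions~\ref{as:f}--\ref{as:g} hold with the given $\lambda$ and $\sigma=1$. By Remark~\ref{rem:lip}, Assumption~\ref{as:lip} holds with $L=K_\eta$.

\subsection{An Unbounded Solution}
Given a switching signal $i(\cdot)$, define probability vectors $a_0,a_1,\ldots\in\RR^N$ by
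\[
(a_j)_l:=\frac1{PT}\int_{jT}^{(j+1)T}q_2(t/T)\,\mathbf 1\{i(t)=l\}\,dt.
\]
The vector $a_j$ is supported on the modes used during the window $(jT,(j+1)T)$.

\begin{lemma}\label{lem:div}
Suppose that $b_0,b_1,\ldots\in B$ satisfy $\sum_{j<k}\big(P\langle a_j,b_j\rangle-\lambda\big)\to+\infty$ as $k\to\infty$. Then system~\eqref{eq:bad} has an unbounded solution under the signal $i(\cdot)$.
\end{lemma}

\begin{proof}
Put $y_j:=\sum_{k\ge0}9^{-k}w_{b_{j+k}}$. Then
\[
|y_j|\le9/8,\qquad|y_j-w_{b_j}|\le1/8,\qquad y_{j+1}=9(y_j-w_{b_j}).
\]
We solve~\eqref{eq:polar} with $\phi$ and $\psi$ replaced by $1$, starting from $\xi=(1,0)$, $y=y_0$, $\zeta=0$. The phase of $\xi$ is then $t/T$. Assume inductively that $y(jT)=y_j$ and $|\zeta(jT)|\le1$.

On $[jT,(j+\eta)T]$, the variable $y$ is constant and $D(y)=w_{b_j}$. So $\zeta$ moves along a segment towards $w_{b_j}$, and its distance from that point shrinks by the factor $16$. It stays in the unit ball and ends within $1/8$ of $w_{b_j}$.

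On $[(j+\eta)T,(j+1)T]$, the variable $\zeta$ is constant and $D(\zeta)=w_{b_j}$. So $y-\frac98w_{b_j}$ is stretched by the factor $9$, which moves $y$ along the segment from $y_j$ to $y_{j+1}$. This closes the induction.

Throughout the window we have $h(\omega(t))=q_2(t/T)\,b_j$, and therefore
\[
\ln|x((j+1)T)|-\ln|x(jT)|=T\big(P\langle a_j,b_j\rangle-\lambda\big).
\]
Inside a window, $\ln|x|$ changes by at most $2T$. By hypothesis, $\ln|x(t)|-\ln|x(0)|$ is thus bounded below and tends to $+\infty$. For large $|x(0)|$ we get $\ln|x(t)|\ge T$ for all $t$. Moreover, $|\omega(t)|^2\le2+(9/8)^2<4$. So $\phi=\psi=1$ along the curve just constructed, and it is a solution of the actual system.
\end{proof}

\subsection{Choice of Parameters for Theorem~\ref{th:entropy}(b)}
We first bound the entropy of~\eqref{eq:bad}. The complement of $\mathcal C$ is invariant in both time directions, and $g=0$ there. In $\mathcal C$, the norm $|\xi|$ is constant along solutions, and $g=0$ if $\xi=0$. Consider any other solution, under any signal.

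Its lifted phase $\vartheta(t)$ is nondecreasing, with speed at most $1/T$. Call $t$ a \emph{cut} if $\vartheta$ reaches an integer larger than $\vartheta(0)$ for the first time at $t$. Cuts are at least $T$ apart, and they divide the time axis into intervals. On each of these, $g$ can be nonzero only on the subinterval where the fractional part of $\vartheta$ lies in $(\eta,1)$, and $\zeta$ is constant on that subinterval. It follows that $g(x(t))=\kappa(t)b(t)$, where $b(t)\in B$ changes only at cuts and
\[
\kappa:=\phi\,\psi(\omega)\,q_2(\xi)\sum_{b\in B}\chi(\zeta-w_b)\in[0,1].
\]
By~\eqref{eq:polar}, we have $|\dot\kappa|\le K_\eta/T$.

Fix an integer $S\ge2(K_\eta+3)/\delta$, and divide each block $[jT,(j+1)T)$ into $S$ equal cells. On each cell, approximate $g$ by its value at the left endpoint, with $\kappa$ rounded to a multiple of $1/S$. The error in the maximum norm is at most $(K_\eta+1)/S$ on cells without a cut. It is at most $2$ on a cell with a cut, and each block has at most one such cell. So the integrated error per block is at most $\delta T/2$, and~\eqref{eq:pred} holds for $k\e\ge T$.

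The approximation is determined by $b(0)$ and by the following data for each block: the $S$ rounded values, the cell containing the cut if there is one, and the new element of $B$. Each possible approximation takes values in $\mathcal G$ and can serve as a predictor that ignores the word. The zero function is among them. Hence
\begin{equation}\label{eq:Hbad}
H_\delta\le\frac{\ln|B|+(S+1)\ln(S+1)}{T},
\end{equation}
where $S$ depends only on $\eta$ and $\delta$.

Now suppose that $\e H>C(\lambda)$. By continuity we can choose $\beta$, $\Delta$, and $\eta$ such that
\[
(1-2\eta)\beta>\lambda,\qquad\beta+3\Delta<1,\qquad A=C(\beta+3\Delta)+\Delta^2<\e H.
\]
For large $T$, apply Lemma~\ref{lem:code} with $m:=\lceil T/\e\rceil+1$. As $T\to\infty$, the upper limit of the right-hand side of~\eqref{eq:Hbad} is at most $A/\e<H$. Fix $T$ so large that $H_\delta\le H$. A signal with dwell time $\e$ uses at most $m$ modes in each window. Lemma~\ref{lem:code} thus provides $b_j\in B$ with
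\[
P\langle a_j,b_j\rangle-\lambda\ge(1-2\eta)\beta-\lambda>0\qquad\text{for all }j,
\]
and Lemma~\ref{lem:div} gives an unbounded solution. This proves Theorem~\ref{th:entropy}(b).

\subsection{Choice of Parameters for Theorem~\ref{th:lip}(b)}
Take $T=1$ and $\eta=1/8$, so that $P\ge3/4$ and Assumption~\ref{as:lip} holds with an absolute constant $L_0\ge1$. Let $\lambda\le1/8$ and $n\ge K_0\ln(1/\lambda)$, where $K_0$ is a large absolute constant. Put
\[
\beta:=2\lambda,\qquad\Delta:=\lambda/3,\qquad m:=\Big\lfloor\frac{n}{50\lambda^2}\Big\rfloor,\qquad d:=\Big\lfloor\frac{n-3}{2}\Big\rfloor.
\]
Then $m\ge n/(60\lambda^2)\ge2/\Delta$ and $A\le(9\ln2+\frac19)\lambda^2\le7\lambda^2$. For $K_0$ large enough, Lemma~\ref{lem:code} gives
\[
\ln|B|\le0.14\,n+5\ln n+10\ln(1/\lambda)\le0.34\,n-2\le d\ln2.
\]
So system~\eqref{eq:bad} can be built in $\RR^n$.

Let the signal have average frequency at most $n/(240\lambda^2)$, which is at most $m/4$. A window that uses more than $m$ modes contains at least $m$ switches, so such windows have upper density at most $1/4$. Choose $b_j=0$ in them. In all other windows, choose $b_j$ with $\langle a_j,b_j\rangle\ge2\lambda$. Then
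\[
\liminf_{k\to\infty}\frac1k\sum_{j<k}\big(P\langle a_j,b_j\rangle-\lambda\big)\ge\frac34\cdot\frac34\cdot2\lambda-\lambda=\frac\lambda8,
\]
and Lemma~\ref{lem:div} gives an unbounded solution.

For general $\lambda$ and $L$, set $\sigma:=L/L_0$, carry out this construction with $\lambda/\sigma$ in place of $\lambda$, and multiply all modes by $\sigma$. The frequency bound becomes $nL^3/(240L_0^3\lambda^2)$. Theorem~\ref{th:lip}(b) follows with $K:=\max\{K_0,240L_0^3\}$.

\section{Illustration: A Scalar Switched System}\label{sec:ap}
We now show that the random input in Theorem~\ref{th:lip}(a) cannot be replaced by a periodic or quasi-periodic one, even for $n=1$.

A switching signal $i(\cdot)$ is \emph{almost periodic}, in the sense of Stepanov, if for each $\eta>0$ there is $\ell>0$ such that every interval of length $\ell$ in $[0,\infty)$ contains an $\eta$-almost period. The latter is a number $\tau$ for which the set $\{t\ge0:i(t+\tau)\ne i(t)\}$ meets each unit interval in measure at most $\eta$. Periodic signals have this property. So do signals determined by the signs of finitely many nonzero real trigonometric polynomials, such as those in the example of \citet{TLS}. The reason is that such polynomials have common uniform almost periods, and the time they spend close to zero in a unit interval is uniformly small, since their translates lie in a compact family of nonzero analytic functions.

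Let $N\ge8$. Choose a sequence $\Sigma_1,\Sigma_2,\ldots$ of subsets of $[N]$, each with at most $N/2$ elements, in which every finite list of such subsets occurs as a run of consecutive terms. Concatenating all finite lists gives such a sequence. Fix a smooth $\varphi\ge0$ supported in $(-1,1)$ with $\sum_{k\in\mathbb Z}\varphi(s-k)=1$. The system is
\begin{equation}\label{eq:scalar}
\dot x=a_{i(t)}(\ln|x|)\,x,\qquad
a_i(s):=-1+6\sum_{k\ge1}\varphi(s-k)\Big(\mathbf 1\{i\in\Sigma_k\}-\frac{|\Sigma_k|}{N}\Big).
\end{equation}
Its modes are smooth and equal $-x$ for $|x|\le1$. Their derivatives are bounded by an absolute constant, and their uniform average is $\dot x=-x$.

\begin{theorem}[Random versus almost periodic switching]\label{th:ap}
There is an absolute constant $c>0$ such that, for every $N\ge8$, system~\eqref{eq:scalar} has the following properties.
\begin{enumerate}[label=(\alph*)]
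\item If $\e\le c$, then almost every realization of the uniform random input makes all solutions converge exponentially, in the sense of~\eqref{eq:stab}.
\item If $\e\le c/N$, then so does the input that cycles through the modes.
\item Under every almost periodic switching signal with dwell time $\e\ge16/N$, some solution does not converge to $0$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Remark~\ref{rem:lip}, Assumptions~\ref{as:f}--\ref{as:lip} hold with $V=x^2$, $\lambda=1$, $\sigma=6$, and an absolute constant $L$. So (a) follows from Theorem~\ref{th:lip}(a). For (b), each $g_i$ changes by at most $L^2N\e$ during a cycle, and $\sum_ig_i=0$. The mean of $g_{i(t)}$ over a cycle is therefore at most $L^2N\e$, and~\eqref{eq:basic} gives exponential decay when $L^2N\e<1$.

For (c), write $s=\ln x$ for a positive solution, so that $\dot s=a_{i(t)}(s)$. We use two consequences of~\eqref{eq:scalar}. First, $a_i(s)\ge-4$ for all $i$ and $s$. Second, $a_i(s)\ge2$ if $s\ge1$ and $i\in\Sigma_k$ for all integers $k$ with $|s-k|<1$.

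Take $\ell$ corresponding to $\eta=1/6$, and an integer $J\ge4\ell$. For $j=-1,\dots,J+1$, let $S_j$ be the set of modes used on $[j-2,j+2]\cap[0,\infty)$. Then $|S_j|\le4/\e+2\le N/2$. Hence there is $k_0\ge2$ with $\Sigma_{k_0+j}=S_j$ for all these $j$. We claim that for every $\frac16$-almost period $\tau$,
\begin{equation}\label{eq:climb}
s(\tau)\ge k_0\quad\Longrightarrow\quad s(\tau+J)\ge k_0+J.
\end{equation}

Enlarge $\{t\in[0,J]:i(\tau+t)\ne i(t)\}$ to a set $X$ that meets each of $[0,1],\dots,[J-1,J]$ in measure exactly $1/6$. Let $\underline s$ start at $k_0$ and have slope $-4$ on $X$ and slope $2$ elsewhere. Then $\underline s(j)=k_0+j$ at integer times, and $|\underline s(t)-k_0-t|\le5/6$ on $[0,J]$. In particular, $\underline s\ge1$. If $|\underline s(t)-(k_0+j)|<1$ for an integer $j$, then $|t-j|<2$. This implies $-1\le j\le J+1$ and $i(t)\in S_j=\Sigma_{k_0+j}$. So $a_{i(\tau+t)}(\underline s(t))\ge2$ for $t\notin X$, while this quantity is at least $-4$ for $t\in X$. Thus $\underline s$ is a subsolution of the equation for $s(\tau+\cdot)$, and the comparison principle yields~\eqref{eq:climb}.

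Start with $\tau_0=0$ and $s(0)=k_0$. Given a $\frac16$-almost period $\tau_r$ with $s(\tau_r)\ge k_0$, choose another one, $\tau_{r+1}$, in $[\tau_r+J,\tau_r+J+\ell]$. By~\eqref{eq:climb} and $a_i\ge-4$,
\[
s(\tau_{r+1})\ge k_0+J-4\ell\ge k_0.
\]
Hence $x(\tau_r)\ge e^{k_0}$ along a sequence $\tau_r\to\infty$.
\end{proof}

For this system, the best dwell time among almost periodic signals is therefore of exact order $1/N$, while random switching works with a dwell time of order $1$. If the modes are the states of $l$ binary switches, the gap is of order $2^l$. By Remark~\ref{rem:det}, it concerns global convergence and disappears on any fixed ball.

\section{Conclusion}
For slow-fast systems with finitely many modes, a Lyapunov function for the average, and bounded deviations from it, the worst-case switching rate is the ratio of an estimation entropy to a channel capacity, in the limit of fine accuracy. Random switching attains this rate, and no open-loop signal improves on it over the whole class. Under global Lipschitz bounds and without slow input, the rate has order $nL^3/\lambda^2$ in the range of Theorem~\ref{th:lip}(b). For global stabilization, almost periodic signals can lose a factor proportional to the number of modes.

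The lower bounds concern classes of systems, and a particular system may allow much slower switching. Three questions are left open: the optimal dependence on $L/\lambda$ in dimensions below $K\ln(L/\lambda)$, the exact constant when only the average frequency is constrained, and the corresponding law for modes with superlinear growth.

\end{document}
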